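# Every Coordinate-Free Distributed Algorithm Can Be Quantized

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether distributed algorithms that exchange real vectors, for principal component analysis and other problems, can be run with few bits. We prove that this requires neither contraction nor any other stability property, provided the workers use no preferred coordinate system. Every such algorithm can be run with $\log_2(1/\eta)+O(1)$ bits per coordinate, plus a dimension-independent number of scalars. Its output then has exactly the law it would have with unlimited precision, after each local input is turned by an independent random rotation of size $\eta$. This rate is optimal to first order. For principal component analysis we remove the scalars as well, at the price of doubling the number of rounds.

## 1 Introduction

Distributed algorithms are usually designed for nodes that exchange vectors of real numbers, while networks carry bits. A large literature on quantization closes this gap, either for one algorithm at a time [4, 9] or for classes of linearly convergent iterations [18, 19].

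Principal Component Analysis (PCA) shows the limits of this approach. In the real-number model, the leading eigenvector of a distributed covariance matrix can be found by the power method, by the Lanczos method, or by methods with local solves [10]. The bit complexity of the problem was studied by Alimisis, Davies, Vandereycken and Alistarh [3], who quantize Riemannian gradient descent. Their technique needs a contracting iteration. From a random start, enforcing contraction costs a factor of the dimension $d$ in the number of rounds. They suggest that this loss is tied to quantization, and leave open whether non-contracting algorithms can be quantized.

We consider the general form of this question: can a real-number algorithm be quantized when nothing is known about its stability? Some hypothesis is needed, since one real number can store a whole matrix in its digits. Continuity does not help, because $O(\log N)$ adaptive continuous measurements determine a vector in $\mathbb R^N$ to any accuracy [16]. We show that a symmetry suffices, one that gradients, proximal steps, local solves and local eigenvectors all have.

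**Contribution.** Call a protocol *coordinate-free* if rotating a worker's input and incoming messages rotates its replies. The local computations may be arbitrary, even discontinuous.

- Every coordinate-free protocol can be run in the same number of rounds with $\log_2(1/\eta)+O(1)$ bits per coordinate, plus at most $t$ scalars for the $t$-th vector on a link (Theorem 7). The result equals in law an exact run on independently rotated inputs, where each rotation is within $\eta$ of the identity with high probability. The rate does not depend on the dimension, the number of rounds or the algorithm. It is optimal to first order (Proposition 8).
- For covariance matrices, no real number needs to be sent at all, if the number of rounds is doubled (Theorem 9). This holds even if the original protocol hides information in the digits of its messages.
- Consequently, every coordinate-free eigensolver has a finite-bit version with the same guarantee up to constants (Theorem 11). When the data are spread over enough nodes, a constant number of bits per coordinate suffices.

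At the technical level, the sender never rounds a message. It turns its own frame slightly, keeping all earlier messages on the link fixed, until the direction of the exact message is a codeword. The difficulty is to make the total rotation small and independent of the algorithm, although it is built from the algorithm's adaptive choices. We achieve this with the Hua–Pickrell distribution on the rotation group, and give an efficient exact code for its columns.

## 2 Setting and Related Work

**Setting.** A master is linked to $n$ workers, and $d\ge2$. Worker $i$ holds an input $X_i$ from a set on which the orthogonal group $O(d)$ acts. The main examples are covariance matrices, with $g\cdot A=gAg^T$, and loss functions, with $(g\cdot f)(x)=f(g^Tx)$.

In each round the master sends a message to every worker and receives a reply. Messages, and each worker's initially empty memory, are finite lists of vectors in $\mathbb R^d$ and real scalars. An element $g\in O(d)$ acts on a list by multiplying its vectors and fixing its scalars. All rules may be randomized and need only be measurable. The master produces the output.

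**Definition 1.** A protocol is *coordinate-free* if the following holds for every worker, round and $g\in O(d)$. Applying $g$ to the worker's input, memory and incoming message applies $g$ to the joint law of its reply and new memory.

The master is unrestricted. Workers may return $A_iu$, $(\lambda I-A_i)^{-1}u$, a local eigenvector with a random sign, a Riemannian gradient, a proximal point, or the result of any number of local gradient steps. The definition excludes coordinate-wise operations at the workers, such as thresholding. We use it only through the following fact.

**Lemma 2.** *Fix $g_1,\dots,g_n\in O(d)$. Suppose link $i$ multiplies each vector sent by worker $i$ by $g_i$, and each vector sent to it by $g_i^T$. Then the master's view of a coordinate-free protocol has the same law as in a run on the inputs $g_i\cdot X_i$ over perfect links.*

Our quantized protocols use randomness shared between the two ends of each link, and we count expected bits. Local arithmetic is exact. Matrix norms are operator norms, and $C$ denotes absolute constants.

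**Related Work.** The general quantization theorems of Magnússon et al. [18] and Michelusi et al. [19] assume linear convergence. Particular eigensolvers have been analyzed under noise, including the power method [12] and its accelerated version [2], and quantized variants can be derived from such analyses. Each method needs its own argument.

Explaining errors by a change of the input is the idea of backward error analysis; see Greenbaum [11] for the Lanczos method. The closest black-box result we know is by Kerger et al. [15]. They run any first-order convex minimization algorithm on inexact gradients by constructing a nearby function consistent with the answers. That function depends on the queries, and arbitrary local computation is not covered.

We borrow three tools:

- Revealing a rotation one query at a time is standard in oracle lower bounds [7, 20] and underlies the Householder Dice algorithm [17].
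- The factorization in Proposition 3 is due to Neretin [21]; see also [6].
- Exact Gaussian noise from dithered rounding appears in [1, 14], and rejection sampling with shared randomness in [13].

What is new here is the use of the factorization as a two-way code, the acceptance rule behind Proposition 6, and the simulation theorems.

**Why the perturbation must be independent.** A randomized algorithm is guaranteed to succeed only on inputs chosen independently of its coins. For example, a rotation of size about $1/\sqrt d$, chosen after the random start of the power method, can make the leading eigenvector orthogonal to that start. A small backward error alone therefore does not transfer guarantees. A small backward error that is independent of the coins does.

## 3 Step 1: A Rotation That Can Be Revealed Cheaply

Proofs for this section are in Appendices A and B.

### 3.1 The Hua–Pickrell distribution

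Fix $\eta\in(0,1]$ and set $s=576\,d/\eta^2$. For a subspace $V\subseteq\mathbb R^d$, let $\nu(V)$ be the law on $SO(V)$ whose density with respect to Haar measure is proportional to

$$\det(I_V+R)^s .$$

We extend $R$ by the identity on $V^\perp$, and write $\nu=\nu(\mathbb R^d)$. The law $\nu(V)$ is invariant under transposition, and conjugation by $g\in O(d)$ maps it to $\nu(gV)$.

For a unit vector $a\in V$, let $K(V,a)$ be the law on the unit sphere of $V$ with density proportional to $(1+\langle a,q\rangle)^s$. For unit vectors $a$ and $q\ne-a$, let

$$G_{a,q}=I-\frac{(a+q)(a+q)^T}{1+\langle a,q\rangle}+2qa^T .$$

This is the rotation in the plane of $a$ and $q$ that takes $a$ to $q$.

**Proposition 3** (Neretin [21]). *Let $R\sim\nu(V)$ and let $a\in V$ be a unit vector. Then $q=Ra$ has law $K(V,a)$. Moreover, $G_{a,q}^TR$ is independent of $q$ and has law $\nu(V\cap a^\perp)$.*

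We call a product of two or three independent samples of $\nu$ an *$\eta$-rotation*.

**Proposition 4.** *An $\eta$-rotation $R$ satisfies $\Pr(\|R-I\|\ge\lambda\eta)\le3e^{-\lambda^2d}$ for all $\lambda\ge1$.*

### 3.2 Sampling on demand

Let $Z=P_0R$, where $P_0\in O(d)$ is fixed and $R\sim\nu$. A *sampler* for $Z$ stores three objects:

- an orthonormal *input list* $u_1,\dots,u_t$, with span $U$;
- an orthonormal *output list* $q_1,\dots,q_t$, with span $Q$;
- an orthogonal matrix $P$ with $Pu_j=q_j$ for all $j$.

Initially $t=0$ and $P=P_0$. The sampler answers two kinds of queries, and appends the pair $(u,q)$ to its lists after each.

- *Forward*, for a unit vector $u\perp U$: draw $q\sim K(Q^\perp,Pu)$ and replace $P$ by $G_{Pu,q}P$.
- *Backward*, for a unit vector $q\perp Q$: draw $u\sim K(U^\perp,P^Tq)$ and replace $P$ by $PG_{P^Tq,u}^T$.

**Proposition 5.** *Consider any randomized adaptive strategy for choosing queries. The joint law of its coins, its queries and the answers is the same as if $Z$ were drawn in advance, independently of the coins, and the answers were $Zu$ and $Z^Tq$.*

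### 3.3 Sending a column

A draw from $K(V,a)$ has a continuous law, but it can be communicated exactly.

**Proposition 6.** *Suppose two nodes know $V$ and the sender knows a unit vector $a\in V$. With one message of expected length*

$$d\log_2(1/\eta)+O(d),$$

*they can agree on a vector whose law is exactly $K(V,a)$. In expectation this takes $O(d)$ operations and scalar random draws, and $O(1)$ projections onto $V$.*

## 4 Step 2: Quantizing an Arbitrary Protocol

We now build a link that applies one fixed hidden rotation to all its traffic.

**Algorithm**

---

1. On each link, the master starts a sampler for $W\sim\nu$ and the worker starts one for $F\sim\nu$. The two samplers will always have the same output list $q_1,\dots,q_t$. Denote their input lists by $(u_j)$ and $(v_j)$ respectively.

To send a vector $v$ from the worker to the master:

2. The worker writes $v=\sum_{j\le t}c_jv_j+c_{t+1}v_{t+1}$, where $c_{t+1}\ge0$ and $v_{t+1}$ is a unit vector orthogonal to $v_1,\dots,v_t$. It sends the *Gram–Schmidt coordinates* $c_j$. If $c_{t+1}=0$, the last term is omitted and steps 3 and 4 are skipped.
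3. The worker makes the forward query $v_{t+1}$. It draws the answer $q_{t+1}$ using Proposition 6, so the master learns it too.
4. The master makes the backward query $q_{t+1}$ to its own sampler, and draws the answer $u_{t+1}$ locally.
5. The master passes $\sum_jc_ju_j$ to the protocol.

Vectors in the other direction are sent with the roles exchanged. The protocol's own scalars are passed unchanged.

---

**Theorem 7.** *Let $\Pi$ be a coordinate-free protocol, run over these links on inputs $X_1,\dots,X_n$.*

1. *The master's view has exactly the law of its view in $\Pi$ on the inputs $R_1\cdot X_1,\dots,R_n\cdot X_n$. Here the $R_i$ are i.i.d. $\eta$-rotations, independent of the inputs and of the coins of $\Pi$.*
2. *The number of rounds is unchanged.*
3. *The $t$-th vector on a link costs $d\log_2(1/\eta)+O(d)$ expected bits, at most $t$ scalars, and $O(dt)$ expected operations.*

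The proof is in Appendix C. A rotation preserves the convexity, smoothness and strong convexity constants of a local loss. If it is within $\eta$ of the identity, it changes a $G$-Lipschitz loss at $x$ by at most $\eta G\|x\|$. So the choice of $\eta$ depends on the sensitivity of the problem, and not on that of the algorithm.

**Finite precision.** Suppose each link carries at most $k$ vectors, each of norm at most $B$. Suppose also that $\Pi$ tolerates arbitrary errors of norm $\rho\le B$ in them, where $\rho$ may be extremely small.

Let every sender round its Gram–Schmidt coordinates to multiples of $\rho/\sqrt k$. This changes each vector by at most $\rho$, and the modified protocol is again coordinate-free. By Theorem 7, the vectors on one link then cost

$$\boxed{\,b=kd\log_2\frac1\eta+O\!\left(kd+k^2\log\frac{2kB}{\rho}\right)}$$

bits. The precision $\rho$ that the algorithm needs appears only in a term independent of $d$.

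**Optimality.** Let a worker hold a rank-$k$ orthogonal projector and send a uniformly random orthonormal basis of its range. All Gram–Schmidt coordinates are then $0$ or $1$, so Theorem 7 uses $kd\log_2(1/\eta)+O(kd)$ bits. No method does much better.

**Proposition 8.** *Let $1\le k\le d/2$ and $\eta\le1/17$. Consider a protocol that exchanges only bits, possibly with shared randomness. Suppose that for every rank-$k$ orthogonal projector $P$ held by the worker, with probability at least $1-p$ the master outputs $RPR^T$ for some orthogonal $R$ with $\|R-I\|\le\eta$. Then on some input the expected number of bits is at least*

$$(1-p)\,k(d-k)\log_2\frac1{17\eta}-1 .$$

## 5 Step 3: Principal Component Analysis without Real Numbers

### 5.1 Removing the scalars

For general inputs, the scalars in Theorem 7 cannot be dropped. A coordinate-free worker may encode the entire $O(d)$-orbit of its input in one number. The next theorem shows that this is the only obstruction.

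**Theorem 9.** *Suppose each worker knows a factorization $X_i=O_i\cdot S_i$, where $O_i\in O(d)$ and the shape $S_i$ belongs to a public list of at most $2^H$ elements. Let $\Pi$ be a coordinate-free protocol with $T\ge1$ rounds, at most $k$ vectors over all links, and any number of real scalars.*

*Then there is a protocol that exchanges only bits, has $2T$ rounds, and uses*

$$n\lceil H\rceil+2kd\log_2(1/\eta)+O(kd)$$

*expected bits. Its output has exactly the law of the output of $\Pi$ on the inputs $R_i\cdot X_i$, with the $R_i$ as in Theorem 7.*

In this protocol the master learns the shapes and simulates the workers itself. It uses the real workers only to apply the orthogonal matrices. The proof is in Appendix C.

The shape of a covariance matrix is its spectrum, which has $d$ parameters. Once the eigenvalues are rounded, it costs about as much as one vector. The same holds for a least-squares input $(A_i,b_i)$, whose shape also lists the coordinates of $b_i$ in the eigenbasis.

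### 5.2 Leading eigenvector computation

Let $A=\sum_iA_i$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Denote by $\mathcal I(\gamma,\Lambda,\delta)$ the set of inputs satisfying

$$0\preceq A_i\preceq(\gamma/n)I,\qquad\lambda_1\le\Lambda,\qquad\lambda_1-\lambda_2\ge\delta>0 .$$

These parameters are public. A protocol is *$(\epsilon,p)$-correct* on a set if, for each input in it, with probability at least $1-p$ it outputs a vector within angle $\epsilon$ of the leading eigenvector, up to sign.

Independence of the rotations has a second benefit. On average they preserve the eigenvectors, and their fluctuations cancel across nodes.

**Proposition 10.** *There is an absolute constant $\eta_0>0$ with the following property. Let $\eta\le\eta_0$, let $0\preceq\bar A_i\preceq(\gamma/n)I$, and put $\bar A=\sum_i\bar A_i$. Let the $R_i$ be i.i.d. $\eta$-rotations. Then there is a deterministic $\beta\in[1/2,1]$ such that, with probability at least $1-e^{-d}$,*

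$$\Big\|\sum_iR_i\bar A_iR_i^T-\beta\bar A-(1-\beta)\frac{\operatorname{tr}\bar A}{d}I\Big\|\le\frac{C\eta\gamma}{\sqrt n}.$$

**Theorem 11.** *Let $\epsilon\in(0,1]$. Let $\Pi$ be a coordinate-free protocol with $T$ rounds and $k$ vectors that is $(\epsilon,p)$-correct on $\mathcal I(\gamma,2\Lambda,\delta/4)$. Then there is a protocol that exchanges only bits, is $(2\epsilon,p+e^{-d})$-correct on $\mathcal I(\gamma,\Lambda,\delta)$, and has $2T$ rounds. Its expected number of bits is*

$$\boxed{\,b=O\!\left(kd\log\Big(2+\frac{\gamma}{\delta\epsilon\sqrt n}\Big)+nd\log\frac{2\gamma}{\delta\epsilon}\right).}$$

The proofs are in Appendix D. The second term is a one-time cost. Once $n\ge(\gamma/\delta\epsilon)^2$, the first term is a constant number of bits per coordinate, whatever the algorithm.

**Random initialization.** The Lanczos method from a uniformly random start has

$$T=O\!\left(\sqrt{\Lambda/\delta}\,\log\frac{2d\Lambda}{\delta p\epsilon}\right),\qquad k=2nT .$$

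Theorem 11 gives $O(T)$ rounds and, hiding logarithmic factors,

$$\boxed{\,b=\tilde O\big(nd\sqrt{\Lambda/\delta}\big).}$$

The bound of [3] from a random start is $\tilde O(nd^2\gamma/(p^2\delta))$.

**Randomly partitioned data.** Suppose each node has $m_0\ge\max(d,\log n)$ independent rows drawn from $N(0,\Sigma)$. With high probability we may take $\gamma=Cnm_0\|\Sigma\|$, and the standard bound on the sampling error of $A$ is $C\|\Sigma\|\sqrt{nm_0d}$ [23].

Choose $\eta=\eta_0\sqrt{d/m_0}$. The perturbation in Proposition 10 is then of the same order as this bound. So $\log_2(m_0/d)+O(1)$ bits per coordinate keep quantization at the level of the sampling error. This is a constant when the local sample size is proportional to the dimension.

## 6 Discussion and Future Work

For coordinate-free algorithms, quantization needs no contraction. For PCA it costs at most a factor of two in rounds, so the trade-off suggested in [3] is not inherent. Theorem 9 also works in reverse: bit lower bounds for problems that are stable under small perturbations of the input yield lower bounds for coordinate-free protocols with unlimited precision.

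The results have limits, which suggest further questions.

First, a single simulation solves a perturbed problem, so its rate per coordinate grows like $\log(1/\epsilon)$. The rate in [3] does not depend on $\epsilon$. Combining our links with restarts may remove this dependence.

Second, each link stores all its past directions, and in Theorem 9 the master performs the workers' local computations. We have not optimized constants or run experiments. A version with bounded memory would matter in practice.

Third, we treat only the master–worker topology. In a network with cycles, the link rotations need not cancel around a cycle, so they cannot be moved to the inputs. We also do not know whether a comparable theorem holds for workers that use coordinates but send low-degree polynomials of their data.

## A Geometry of the Rotation Group

We use the following standard fact [23]. The unit sphere of $\mathbb R^d$ contains a set $\mathcal N$ of at most $9^d$ points such that every symmetric matrix $S$ satisfies

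$$\|S\|\le2\max_{a\in\mathcal N}|a^TSa| .\tag{1}$$

**Proof of Proposition 3.** If $\dim V=1$, then $R=I$ and $K(V,a)$ is the point mass at $a$. So assume $\dim V\ge2$.

First let $R$ be Haar distributed. Then $q=Ra$ is uniform on the sphere, and $R'=G_{a,q}^TR$ fixes $a$. Multiplying $R$ on the right by a rotation that fixes $a$ leaves $q$ unchanged and multiplies $R'$ by that rotation. Hence $R'$ is Haar distributed on $SO(V\cap a^\perp)$ and independent of $q$.

Write $q=(c,w)$ in the splitting $V=\mathbb Ra\oplus(V\cap a^\perp)$, and view $R'$ as acting on the second summand. Then

$$I_V+R=\begin{pmatrix}1+c&-w^TR'\\[2pt] w&I+\big(I-\frac{ww^T}{1+c}\big)R'\end{pmatrix}.$$

The Schur complement of the upper left entry is $I+R'$. Therefore

$$\det(I_V+R)^s=(1+c)^s\det(I+R')^s .$$

The density of $\nu(V)$ is thus a function of $q$ times a function of $R'$, and the two factors are the claimed densities. ∎

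**Proof of Proposition 4.** Let $R\sim\nu$, fix a unit vector $a$, and put $B_a=(1-\langle a,Ra\rangle)/2$ and $\alpha=(d-1)/2$. By Proposition 3, $B_a$ has law $\mathrm{Beta}(\alpha,s+\alpha)$. Hence

$$\mathbb EB_a^j\le\frac{\alpha(\alpha+1)\cdots(\alpha+j-1)}{s^j},\qquad\text{so}\qquad\mathbb Ee^{sB_a/2}\le(1-\tfrac12)^{-\alpha}=2^\alpha .$$

The matrix $S=I-(R+R^T)/2$ satisfies $\|R-I\|^2=2\|S\|$ and $a^TSa=2B_a$. By (1), $\|R-I\|^2\le8\max_{a\in\mathcal N}B_a$. Markov's inequality and a union bound give

$$\Pr(\|R-I\|\ge r)\le9^d2^{d/2}e^{-sr^2/16}\le e^{3d-sr^2/16}.$$

For $r=\lambda\eta/3$ the exponent is $3d-4\lambda^2d\le-\lambda^2d$. Finally, the distance from a product of rotations to $I$ is at most the sum of the distances of its factors to $I$. ∎

**Proof of Proposition 5.** Draw $Z$ in advance, answer the queries with it, and update $P$ by the sampler's formulas. We prove the following invariant by induction: conditionally on the coins and all previous answers,

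$$Z=PR',\qquad R'\sim\nu(U^\perp).$$

It holds initially. Under this conditioning, the next query is deterministic.

Consider a forward query $u$. By Proposition 3, $w=R'u$ has law $K(U^\perp,u)$, and $R'=G_{u,w}R''$ with $R''\sim\nu(U^\perp\cap u^\perp)$ independent of $w$. Since $P$ maps $U^\perp$ isometrically onto $Q^\perp$, the answer $q=Pw$ has law $K(Q^\perp,Pu)$. Also,

$$Z=PG_{u,w}R''=G_{Pu,q}PR'' ,$$

which restores the invariant.

For a backward query, write $Z^T=P^T(PR'^TP^T)$. The matrix in parentheses has law $\nu(Q^\perp)$. So the invariant for $(Z,P,U,Q)$ is equivalent to the invariant for $(Z^T,P^T,Q,U)$, and the forward case applies to the latter.

In both cases, the conditional law of the answer is the one the sampler uses. ∎

## B Exact Transmission of a Direction

**Proof of Proposition 6.** Let $\ell=\dim V$ and

$$\sigma^2=\frac{2s+\ell}{s^2}\in\Big[\frac2s,\frac3s\Big].$$

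The sender makes independent trials until one is accepted.

*A trial.* For each coordinate $j\le d$, the shared randomness provides two independent variables: $\xi_j$, uniform on $[0,1)$, and $\chi_j$, distributed as the norm of a standard Gaussian vector in $\mathbb R^3$. Set

$$h_j=2\sigma\chi_j,\qquad N_j=\lfloor a_j/h_j+\xi_j\rfloor,\qquad\hat z_j=h_j\big(N_j-\xi_j+\tfrac12\big).$$

Given $\chi_j$, the error $\hat z_j-a_j$ is uniform on $[-\sigma\chi_j,\sigma\chi_j]$. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so unconditionally this error is $N(0,\sigma^2)$. The projection $z$ of $\hat z$ onto $V$ therefore has law $N(a,\sigma^2I_V)$.

The sender accepts the trial with probability

$$(ye^{1-y})^s\le1,\qquad\text{where}\quad y=\frac{\|z\|+\langle a,z\rangle}{s\sigma^2}\ge0 .$$

It transmits the index of the first accepted trial and that trial's integer vector $N$. Both nodes compute $q=z/\|z\|$.

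*Exactness.* Write $z=rq$ and $c=\langle a,q\rangle$. The density of $(r,q)$ is proportional to

$$r^{\ell-1}e^{-r^2/2\sigma^2}e^{rc/\sigma^2}.$$

Since $y=r(1+c)/(s\sigma^2)$, the acceptance probability equals a function of $r$ times

$$(1+c)^se^{-rc/\sigma^2}.$$

The product of the two is a function of $r$ times $(1+c)^s$. So the accepted direction has law $K(V,a)$.

*Acceptance probability.* We have $\mathbb E\|z\|^2=1+\ell\sigma^2=(1+\ell/s)^2$ and $s\sigma^2=2+\ell/s$. By the Gaussian Poincaré inequality [5],

$$\operatorname{Var}\|z\|\le\sigma^2,\qquad\operatorname{Var}(\|z\|+\langle a,z\rangle)\le4\sigma^2 .$$

The first bound gives $|\mathbb E\|z\|-(1+\ell/s)|\le\sigma$. Consequently,

$$\mathbb E(y-1)^2\le\frac{5\sigma^2}{(s\sigma^2)^2}\le\frac5{2s}.$$

With probability at least $1/2$, therefore, $s(y-1)^2\le5$. On this event $y\ge1/2$, and so $y-1-\ln y\le(y-1)^2$. A trial is thus accepted with probability

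$$p_0\ge e^{-5}/2 .\tag{2}$$

*Length.* Given $h_j$, the integer $N_j$ is an unbiased rounding of $a_j/h_j$ to an adjacent integer. Hence its expected absolute value is $|a_j|/h_j$. Using $\mathbb E\chi_j^{-1}\le1$, we obtain

$$\mathbb E\|N\|_1\le\frac{\|a\|_1}{2\sigma}\le\sqrt{ds}.$$

Conditioning on acceptance multiplies this bound by at most $1/p_0$.

Let $b_0=\lceil\log_2\sqrt{s/d}\,\rceil=\lceil\log_2(24/\eta)\rceil$. Encode each $N_j$ by its sign, the $b_0$ lowest bits of $|N_j|$, and $\lfloor|N_j|/2^{b_0}\rfloor$ in unary. Encode the trial index in unary. The expected length is at most

$$d(b_0+2)+\frac{d+1}{p_0}=d\log_2(1/\eta)+O(d).$$

The expected number of trials is $1/p_0=O(1)$, which gives the bound on the work. ∎

## C The Simulation Theorems

**Proof of Lemma 2.** Consider worker $i$ together with its link, and describe its memory after applying $g_i$ to it. When the master sends a message $h$, the worker receives $g_i^T\cdot h$. By Definition 1, the reply and new memory, both transformed by $g_i$, have the law produced by input $g_i\cdot X_i$, the transformed old memory, and message $h$. The transformed reply is what the master receives. The claim follows by induction over rounds. ∎

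**Proof of Theorem 7.** Each use of Proposition 6 takes fresh shared randomness, and $\Pi$ sees only the resulting vectors. When computing laws, we may therefore treat all draws as local draws.

Apply Proposition 5 to the $2n$ samplers one at a time, regarding the rest of the system as the querying strategy. This lets us assume that all the matrices $W_i,F_i\sim\nu$ are drawn in advance. They are independent of each other, of the inputs, and of the coins of $\Pi$.

On a given link, $Wu_j=q_j=Fv_j$ for every $j$. So a vector $v=\sum_jc_jv_j$ sent by the worker arrives as

$$\sum_jc_ju_j=W^TFv .$$

Likewise, a vector $u$ sent by the master arrives as $F^TWu$. Lemma 2 applies with $R_i=W_i^TF_i$, which is an $\eta$-rotation. This proves part 1.

Sending a vector requires no reply. Several vectors in one message are decoded in order, and the subspace $Q^\perp$ needed for each is determined by the preceding ones. This proves part 2.

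The bit count in part 3 is Proposition 6. Before the $t$-th vector, the lists have fewer than $t$ elements and $P$ is a product of fewer than $t$ plane rotations. Orthogonalization, projection onto $Q^\perp$, and multiplication by $P$ or $P^T$ therefore cost $O(dt)$ operations each. ∎

**Proof of Proposition 8.** For $Y\in\mathbb R^{(d-k)\times k}$ with $\|Y\|\le1$, let $P$ be the orthogonal projector onto the graph of $Y$. Its blocks satisfy $P_{11}=(I+Y^TY)^{-1}$ and $P_{21}=YP_{11}$. For two such matrices,

$$Y-Y'=\big[(P_{21}-P'_{21})+Y'(P'_{11}-P_{11})\big]P_{11}^{-1}.$$

Since $\|P_{11}^{-1}\|\le2$, we get $\|Y-Y'\|\le4\|P-P'\|$.

By comparing volumes, a maximal $17\eta$-separated subset of the operator-norm unit ball has $M\ge(17\eta)^{-k(d-k)}$ elements. The corresponding projectors are more than $4\eta$ apart. A successful output is within $2\eta$ of the input, so it identifies the input within this family.

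Choose the input uniformly from the family, and condition on the shared randomness and the master's coins. By Fano's inequality, the transcript carries at least $(1-p)\log_2M-1$ bits of information about the input. Its expected length is at least its entropy [8], which proves the claim. ∎

**Proof of Theorem 9.** Fix a worker and drop the index $i$.

*The samplers.* The master holds samplers for $W_1,W_2\sim\nu$. The worker holds a sampler for $OF$, with $F\sim\nu$. We maintain four orthonormal lists of equal length, related by

$$W_1u_j=q_j,\qquad OFp_j=q_j,\qquad W_2v_j=p_j .$$

Both nodes know $(p_j)$ and $(q_j)$, while $(u_j)$ and $(v_j)$ stay at the master. Put

$$\tilde O=W_1^T\,OF\,W_2,\qquad\text{so that}\qquad\tilde Ov_j=u_j .$$

*Applying $\tilde O$.* To compute $\tilde Ov$, the master expands $v$ in the list $(v_j)$ and keeps the coefficients. If a new unit direction $v'$ appears, three queries follow.

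1. The master makes the forward query $v'$ to $W_2$, and sends the answer $p'$ using Proposition 6.
2. The worker makes the forward query $p'$ to $OF$, and sends the answer $q'$ using Proposition 6.
3. The master makes the backward query $q'$ to $W_1$, and obtains $u'$ locally.

The master then forms $\tilde Ov$ from the coefficients it kept.

*Applying $\tilde O^T$.* This is the mirror image: a forward query to $W_1$, a backward query to $OF$, and a backward query to $W_2$. The first two answers are sent using Proposition 6.

In either direction, a vector costs at most $2d\log_2(1/\eta)+O(d)$ expected bits, and no scalar is transmitted. A batch of vectors needs only one round. Indeed, the master can orthogonalize the batch and make all its first queries before hearing from the worker, and the worker answers them in order.

*The simulation.* The worker includes the index of $S$ in its first reply. The master runs a virtual worker with input $S$. Each round of $\Pi$ is simulated in two rounds.

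1. The master applies $\tilde O^T$ to the outgoing vectors and gives the results to the virtual worker.
2. The master applies $\tilde O$ to the vectors in the virtual worker's reply.

The scalars of $\Pi$ never leave the master.

*Correctness.* As in Theorem 7, Proposition 5 lets us assume that $W_1,F,W_2$ are drawn in advance. By Lemma 2, the master's view is that of $\Pi$ on the input $\tilde O\cdot S=R\cdot X$, where

$$R=\tilde OO^T=W_1^T\,(OFO^T)\,(OW_2O^T).$$

For every fixed $O$, the three factors are independent with law $\nu$. So $R$ is an $\eta$-rotation, independent of the input and of the coins of $\Pi$. Different workers use independent samplers. Summing the costs completes the proof. ∎

## D Leading Eigenvector Computation

Write $\|\cdot\|_{\psi_2}$ for the subgaussian norm [23].

**Proof of Proposition 10.**

*The mean.* For $R\sim\nu$, consider the map $B\mapsto\mathbb E[RBR^T]$ on symmetric matrices. It fixes $I$, preserves the trace, and commutes with conjugation by $O(d)$. It is self-adjoint for the Frobenius inner product, because $R^T$ has the same law as $R$. Traceless symmetric matrices form an irreducible representation of $O(d)$, so the map acts on them as a real scalar.

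By independence of the factors, the same holds for an $\eta$-rotation $R$. Calling the scalar $\beta$, we have

$$\mathbb E[RBR^T]=\beta B+(1-\beta)\frac{\operatorname{tr}B}{d}I .$$

The map does not increase norms, so $\beta\le1$. By Proposition 4, $1-\beta\le2\,\mathbb E\|R-I\|\le C\eta$. Hence $\beta\ge1/2$ if $\eta_0$ is small enough.

*One factor.* Let $f$ be 1-Lipschitz on the unit sphere, and let $q\sim K(\mathbb R^d,a)$. We claim that

$$\|f(q)-\mathbb Ef(q)\|_{\psi_2}\le C/\sqrt s .\tag{3}$$

By (2), the law of $q$ is at most $2e^5$ times the law of $z/\|z\|$, where $z\sim N(a,\sigma^2I)$ and $\sigma^2\le3/s$.

The function $z\mapsto f(z/\|z\|)$ is 2-Lipschitz on $\{\|z\|\ge1/2\}$. Extend it to a 2-Lipschitz function on $\mathbb R^d$ with the same range, and let $\mu$ be the mean of the extension at $z$. We have $\Pr(\|z\|<1/2)\le\Pr(\langle a,z\rangle<1/2)\le e^{-s/24}$. Gaussian concentration [5] now gives

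$$\Pr(|f(q)-\mu|\ge t)\le2e^5\big(2e^{-st^2/24}+e^{-s/24}\big).$$

The left side vanishes for $t>2$, so it is at most $Ce^{-st^2/96}$ for all $t\ge0$. Centering gives (3).

*Several factors.* Let $R$ be an $\eta$-rotation and $x$ a unit vector. Reveal the factors of $R^T$ in the order in which they act on $x$. By Proposition 3, each moves the current vector $a$ to a sample of $K(\mathbb R^d,a)$.

The conditional expectation of $f(R^Tx)$ is a 1-Lipschitz function of the current vector, since it averages compositions of $f$ with isometries. So (3) bounds each of the at most three martingale increments. The triangle inequality gives

$$\|f(R^Tx)-\mathbb Ef(R^Tx)\|_{\psi_2}\le C/\sqrt s .$$

*The sum.* The function $y\mapsto y^T\bar A_iy$ is $(2\gamma/n)$-Lipschitz on the sphere. Let

$$\Delta=\sum_i\big(R_i\bar A_iR_i^T-\mathbb E[R_i\bar A_iR_i^T]\big).$$

By independence, $\|x^T\Delta x\|_{\psi_2}\le C\gamma/\sqrt{ns}$ for every unit vector $x$. A union bound over $\mathcal N$ and (1) give, with probability at least $1-e^{-d}$,

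$$\|\Delta\|\le C\gamma\sqrt{\frac d{ns}}\le\frac{C\eta\gamma}{\sqrt n}.\qquad∎$$

**Proof of Theorem 11.** Each worker rounds its eigenvalues down to multiples of $\delta\epsilon/(16n)$, obtaining $\bar A_i$. Then $0\preceq\bar A_i\preceq A_i$ and $\|A-\bar A\|\le\delta\epsilon/16$. Since $\delta\le\gamma$, the rounded diagonal matrices form a public list with

$$H\le d\log_2\frac{17\gamma}{\delta\epsilon}.$$

Apply Theorem 9 to the inputs $\bar A_i$, with

$$\eta=\min\Big\{\eta_0,\ \frac{\delta\epsilon\sqrt n}{16C\gamma}\Big\},$$

where $C$ is the constant of Proposition 10. This gives the stated numbers of rounds and bits. The output has the law of the output of $\Pi$ on $\tilde A_i=R_i\bar A_iR_i^T$.

With probability at least $1-e^{-d}$, the sum $\tilde A=\sum_i\tilde A_i$ satisfies

$$\tilde A=\beta A+\tau I+E,\qquad\|E\|\le\delta\epsilon/8,\qquad0\le\tau\le(1-\beta)\lambda_1 .$$

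On this event, Weyl's inequality shows that $\tilde A$ has eigengap at least $\delta/2-\delta/4=\delta/4$. Its largest eigenvalue is at most $\lambda_1+\delta/8\le2\Lambda$. Also $0\preceq\tilde A_i\preceq(\gamma/n)I$. So the rotated input lies in $\mathcal I(\gamma,2\Lambda,\delta/4)$.

Let $(\tilde\lambda,\tilde v)$ be the leading eigenpair of $\tilde A$, with $\|\tilde v\|=1$. Let $v_1$ be the leading eigenvector of $A$, and let $P_\perp$ be the projector onto $v_1^\perp$. Projecting the eigenvalue equation gives

$$\big((\tilde\lambda-\tau)I-\beta A\big)P_\perp\tilde v=P_\perp E\tilde v .$$

Since $\tilde\lambda-\tau\ge\beta\lambda_1-\|E\|$, it follows that

$$\|P_\perp\tilde v\|\le\frac{\|E\|}{\beta\delta-\|E\|}\le\frac\epsilon3 .$$

The angle between $\tilde v$ and $\pm v_1$ is therefore at most $\epsilon$.

The rotations are independent of the coins of $\Pi$. Conditionally on them, $\Pi$ outputs a vector within angle $\epsilon$ of $\pm\tilde v$ with probability at least $1-p$. The triangle inequality completes the proof. ∎

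**The Lanczos bound in Section 5.2.** The workers only return products $A_iu$, so the protocol is coordinate-free.

Let $\theta$ be the largest Ritz value after $T$ products from a start $x_0$, and let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$. For a positive semidefinite matrix with eigengap at least $\delta$, the Kaniel–Paige inequality [22] gives

$$\lambda_1-\theta\le\frac{\lambda_1\tan^2\angle(x_0,v_1)}{\mathcal T_{T-1}(1+2\delta/\lambda_1)^2}.$$

The corresponding Ritz vector $x$ satisfies $\sin^2\angle(x,v_1)\le(\lambda_1-\theta)/\delta$. For a uniform start, $|\tan\angle(x_0,v_1)|\le C\sqrt d/p$ with probability at least $1-p$. Finally, $\mathcal T_j(1+2t)\ge\frac12(1+2\sqrt t)^j$ for $t\ge0$. Applying these three facts with the parameters $2\Lambda$ and $\delta/4$ gives the stated value of $T$.
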